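# The price of tuning aggregation rules for specialized experts

Claude

*Autonomous unpublished manuscript*

### Minimax regret against the best learning rate in hindsight, with a phase transition for fixed share

**Abstract.** Aggregation rules are often judged against their own performance with the best learning rate in hindsight. Devaine, Gaillard, Goude and Stoltz approached this benchmark on electricity data and left open whether it can be guaranteed. We determine the minimax regret against it, under the square loss, for the six families of rules they use. Consider learning rates in $(0,\bar\eta]$ and a fixed number $N\ge3$ of experts. Up to constant factors and an additive $\ln T$, this regret equals $\bar\eta T$ for the specialist rule. It equals $\bar\eta^2T$ for exponentially weighted averages and for the gradient versions of both rules. None of these four families can therefore be tuned with sublinear regret on any fixed interval of learning rates. This includes the exponentiated gradient algorithm with three experts that never sleep. Basic fixed share can be tuned at a logarithmic price. Gradient fixed share has a phase transition: its price drops from linear to logarithmic when the mixing rate crosses a threshold of order $\bar\eta^2$.

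## 1 Introduction and motivation

We study sequential prediction with specialized (or sleeping) experts, in which only some of the experts issue a forecast at each round (Blum 1997; Freund et al. 1997). The usual aggregation rules depend on a learning rate $\eta$. In their study of electricity consumption, Devaine et al. (2013) found that the best $\eta$ in hindsight was orders of magnitude larger than its theoretical value, and performed much better. They therefore took it as their benchmark. To approach it online they used a meta-rule due to Mallet (see Gerchinovitz et al. 2008), which follows the value of $\eta$ with the smallest past loss. They pointed out (their Section 2.4) that they had no guarantee relating the meta-rule to the underlying family.

Most later work on tuning optimizes an upper bound on the regret (e.g., Gaillard et al. 2014; van Erven and Koolen 2016). De Rooij et al. (2014) and Banerjee et al. (2024) also compete with the realized regret of one learning rate, $\eta=\infty$. The closest result is that of Koolen et al. (2014). They compete with the realized regret of Hedge over a wide range of learning rates, up to polylogarithmic factors.

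The weights of Hedge are explicit functions of $\eta$ and of the experts' cumulative losses. Five of the six families used on the electricity data lack this property. With sleeping experts or with the gradient trick, their updates feed the current weights back in a nonlinear way, so each $\eta$ generates its own dynamical system. To our knowledge, it was not known whether the best of these systems can be matched online, even for the exponentiated gradient algorithm of Kivinen and Warmuth (1997).

#### Contributions and outline of the paper

Section 2 defines the price of tuning a family and states matching upper and lower bounds on it. They are summarized in Table 1.

**Table 1.** Minimax regret against the best $\eta\in(0,\bar\eta]$, for $\bar\eta\le1$ and fixed $N\ge3$, up to constant factors and additive $O(\ln T)$ terms.

| Family | Basic version | Gradient version |
|---|---|---|
| Exponentially weighted average $\mathcal E$ | $\bar\eta^2T$ | $\bar\eta^2T$ |
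| Specialist rule $\mathcal S$ | $\bar\eta T$ | $\bar\eta^2T$ |
| Fixed share $\mathcal F_\alpha$ | $0$ | $\bar\eta^2T$ if $\alpha\le c\bar\eta^2$; $\ 0$ if $\alpha\ge\frac32\bar\eta^2$ |

The sensitivity of a rule to $\eta$ may grow by a factor $1+O(\eta)$ per round, which suggests a price of $\bar\eta T$. Our upper bounds improve on this for all families but $\mathcal S$. The reason is that the sensitivity can grow that fast only when the rule makes errors that a slightly shifted forecast would correct.

The lower bounds follow a common methodology, described in Section 3 and carried out in Sections 4 and 5. They produce random data on which the best learning rate in hindsight beats the true conditional mean of the observations, by the amounts in Table 1. They apply to every forecaster. We also show that the meta-rule itself can suffer linear regret on every finite grid of at least two points.

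## 2 Tuning the rules for specialized experts: setting and results

There are $N\ge2$ experts. At round $t=1,\dots,T$, a nonempty set $E_t$ of active experts and their forecasts $f_{j,t}\in[0,1]$ are revealed. The forecaster outputs $\hat y_t\in[0,1]$, observes $y_t\in[0,1]$, and suffers the loss $(\hat y_t-y_t)^2$. We write $\delta_j$ for the $j$th basis vector.

### 2.1 The six families and the price of tuning them

Each rule maintains weights $w_{j,t}$. It forms the convex weight vector $p_{j,t}\propto w_{j,t}\mathbb I_{\{j\in E_t\}}$ and predicts $x_t(\eta)=\sum_{j\in E_t}p_{j,t}f_{j,t}$. Let $g_t=2(x_t-y_t)$. The basic versions use

$$\ell_{j,t}=(f_{j,t}-y_t)^2,\qquad \hat\ell_t=(x_t-y_t)^2 .$$

The gradient versions, marked "grad", use $\ell_{j,t}=g_tf_{j,t}$ and $\hat\ell_t=g_tx_t$. We denote by $p_t^+$ the convex weight vector proportional to $p_{j,t}e^{-\eta\ell_{j,t}}$.

The rules $\mathcal E$ and $\mathcal S$ start from $w_{j,1}=1/N$ and leave inactive weights unchanged. For $j\in E_t$,

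$$\mathcal E:\ \ w_{j,t+1}=w_{j,t}\,e^{\eta(\hat\ell_t-\ell_{j,t})},\qquad\quad \mathcal S:\ \ w_{j,t+1}=\frac{w_{j,t}\,e^{-\eta\ell_{j,t}}}{\sum_{k\in E_t}p_{k,t}e^{-\eta\ell_{k,t}}}.$$

The fixed-share rule $\mathcal F_\alpha$, with $\alpha\in[0,1]$, is the adaptation by Devaine et al. of the rule of Herbster and Warmuth (1998). It starts from the uniform distribution on $E_1$ and sets

$$w_{t+1}=(1-\alpha)\,p_t^+\mathsf M_t+\alpha\,\mathrm{Unif}(E_{t+1}).$$

The Markov kernel $\mathsf M_t$ fixes the experts in $E_{t+1}$ and sends the others to $\mathrm{Unif}(E_{t+1})$.

When all experts are always active, $\mathcal E$, $\mathcal S$ and $\mathcal F_0$ coincide with Hedge, and their gradient versions coincide with exponentiated gradient.

For a family $\mathcal A$, let $L_T(\eta)=\sum_t(x_t(\eta)-y_t)^2$. The *price of tuning* $\mathcal A$ on a set $\Lambda$ is

$$V_T(\mathcal A,\Lambda)=\inf_{\text{forecasters}}\ \sup_{\text{data}}\ \Big\{\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{\eta\in\Lambda}L_T(\eta)\Big\}.$$

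Forecasters may know $T$ and may randomize. Identically zero data show that $V_T\ge0$.

Multiplying all forecasts and observations by $\kappa\in(0,1]$ multiplies both the losses and the effective learning rate by $\kappa^2$. Hence

$$V_T(\mathcal A,\Lambda)\ \ge\ \kappa^2\,V_T(\mathcal A,\kappa^2\Lambda).\tag{1}$$

### 2.2 Upper bounds

Our forecaster relies on shifts $h_t(\eta)$ that can be computed before $y_t$ is revealed.

> **The shifted mixture.** For $\eta\in[0,\bar\eta]$ and $1\le k\le l\le T$, define an auxiliary forecaster $(\eta,k,l)$. On the rounds $k\le t<l$ it predicts $x_t(\eta)+h_t(\eta)$, clipped to $[0,1]$. On the other rounds it predicts $x_t(\eta)$. Output the exponentially weighted average of these forecasters, with learning rate $1/2$ and the uniform prior.

**Lemma 1.** *Let $\bar\eta\le1\le K$ and $\beta\in\mathbb R$. Assume that, for all data and all $\eta\in[0,\bar\eta]$, we have $|h_t|\le H$ and there are numbers $s_t\ge|\partial_\eta x_t|$ with $s_1\le K$ and*

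$$s_{t+1}\le s_t\exp\big(\beta-g_th_t/2\big)+K.\tag{2}$$

*Then the regret of the shifted mixture against the best $\eta\in[0,\bar\eta]$ is at most $(2\beta+H^2)_+T+2\ln(2KT^2)$.*

*Proof.* Let $\tilde x_t$ be the shifted and clipped forecast, and let $\gamma=(\beta+H^2/2)_+$. Clipping does not increase the loss, so

$$\beta-g_th_t/2\le\gamma+\tfrac12\big((x_t-y_t)^2-(\tilde x_t-y_t)^2\big).$$

Let $L^{k,l}(\eta)$ be the cumulative loss of $(\eta,k,l)$. Unrolling (2) gives

$$s_l\le Ke^{\gamma T}\sum_{k\le l}e^{(L_T-L^{k,l})/2}.$$

Put $\varphi=e^{-L_T/2}$ and $Y=\sum_{k\le l}e^{-L^{k,l}/2}$. Then $\varphi\le Y$. Since $|g_t|\le2$, we also have $|\varphi'|\le\varphi\sum_ls_l\le Ke^{\gamma T}Y$. Therefore

$$\max\varphi\ \le\ \frac1{\bar\eta}\int_0^{\bar\eta}\varphi+\int_0^{\bar\eta}|\varphi'|\ \le\ \frac{2Ke^{\gamma T}}{\bar\eta}\int_0^{\bar\eta}Y .$$

The map $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality and telescoping (Cesa-Bianchi and Lugosi 2006, Section 3.3), the loss $\hat L$ of the mixture satisfies $e^{-\hat L/2}\ge(\bar\eta T^2)^{-1}\int_0^{\bar\eta} Y$. Taking logarithms concludes the proof. ∎

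**Theorem 1.** *Let $\Lambda\subset(0,\bar\eta]$ with $\bar\eta\le1$. For all $N$, $T$ and $\alpha$, with $C$ a universal constant,*

$$\begin{aligned}
V_T(\mathcal F_\alpha,\Lambda)&\le6\ln(2T),\\
V_T(\mathcal F^{\rm grad}_\alpha,\Lambda)&\le\big(\tfrac32\bar\eta^2-\alpha\big)_+T+4\ln(2T),\\
V_T(\mathcal S,\Lambda)&\le\bar\eta T+4\ln(2T),\\
V_T(\mathcal E,\Lambda)&\le C\big(\bar\eta^2T\ln N+\ln(2T)\big),\\
V_T(\mathcal E^{\rm grad},\Lambda),\ V_T(\mathcal S^{\rm grad},\Lambda)&\le C\big(\bar\eta^2T+\ln(NT)\big).
\end{aligned}$$

*The first three bounds are achieved by convex aggregation rules.*

The proof checks (2) for each family and is given in Appendix A.

### 2.3 Lower bounds

**Theorem 2.** *Let $N\ge3$ and $\omega\in(0,1/2]$. There are $c,C>0$, depending only on $\omega$, such that for all $\bar\eta\le1$, all $\Lambda\supset[(1-\omega)\bar\eta,\bar\eta]$ and all $T$,*

$$V_T(\mathcal S,\Lambda)\ge c\bar\eta T-C,\qquad V_T(\mathcal E,\Lambda)\ge c\bar\eta^2T-C,$$

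*and*

$$V_T(\mathcal A,\Lambda)\ge c\bar\eta^2T-C\ln(2T)$$

*for $\mathcal A=\mathcal E^{\rm grad}$, for $\mathcal A=\mathcal S^{\rm grad}$, and for $\mathcal A=\mathcal F^{\rm grad}_\alpha$ with $\alpha\le c\bar\eta^2$. The last bound holds already with three experts that are always active.*

Together with (1), this answers the question of Devaine et al. in the negative for the following five families, whatever the tuning method.

**Corollary 1.** *Let $N\ge3$, and let $\mathcal A$ be one of $\mathcal E,\mathcal S,\mathcal E^{\rm grad},\mathcal S^{\rm grad},\mathcal F_0^{\rm grad}$. For every interval $\Lambda\subset(0,\infty)$ of positive length, $\liminf_T V_T(\mathcal A,\Lambda)/T>0$.*

*Remark 1.* The range $\bar\eta$ may depend on $T$. Theory prescribes learning rates of order $T^{-1/2}$ for exponentiated gradient. Theorems 1 and 2 show that one can compete with all learning rates up to order $T^{-1/4}$ at a price $O(\sqrt T)$, and with no wider range.

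*Remark 2.* Projected gradient descent on the simplex behaves differently. Its update is nonexpansive for $\eta\le1/N$, so its predictions are $2NT$-Lipschitz in $\eta$ on that range. Exponential weights over a grid then tune it at a price $O(\ln(NT))$.

### 2.4 Finite grids and the meta-rule

On a grid of $G$ points, exponential weights achieve a price of $2\ln G$ by treating the points as unrelated experts. This turns out to be the right order until the rates of Table 1 take over.

**Corollary 2.** *Let $\mathcal A$ be any of the families in Theorem 2, with $N\ge3$. Put $r=\bar\eta$ for $\mathcal S$ and $r=\bar\eta^2$ otherwise. If $\Lambda_G$ is the regular grid of $G\ge2$ points on $[\bar\eta/2,\bar\eta]$, then*

$$V_T(\mathcal A,\Lambda_G)\ge c\min\{\ln G,\,rT\}-C\ln(2T).$$

The meta-rule predicts $x_t(\hat\eta)$, where $\hat\eta$ minimizes $L_{t-1}$ over the grid. It does not achieve the price $2\ln G$.

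**Proposition 1.** *Consider Hedge with three experts and any finite grid in $(0,\infty)$ of at least two points. On some data, the regret of the meta-rule against the best grid point grows linearly in $T$.*

These two results are proved in Appendices B and C.

#### Literature review on the sensitivity of multiplicative updates

Multiplicative weights can be chaotic in games (Palaiopanos et al. 2017; Cheung and Piliouras 2019). Entropic mirror descent is not contractive (Asi et al. 2021), and it can amplify a perturbation of its initial point exponentially (Vansover-Hager et al. 2026). Such instability does not by itself give a lower bound on $V_T$. It occurs already for linear losses, that is, for Hedge, whose price is logarithmic by Theorem 1. A lower bound needs trajectories that separate while losing almost nothing to a forecaster who knows the construction.

Gupta and Roughgarden (2017) learn the step size of gradient descent by discretization. They also use nested intervals of parameters to rule out online selection among greedy heuristics, whose performance is discontinuous in the parameter. We use nested intervals too, for families that are analytic in $\eta$. Finally, the shifts in Lemma 1 are close in spirit to the small tilts by which Takeuchi and Barron (1998) enlarge a model in universal coding.

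## 3 Methodology followed in the lower bounds

We use three experts, and any further experts are never active. The data are built in cycles, along with a shrinking compact interval $I\subset[(1-\omega)\bar\eta,\bar\eta]$ of surviving learning rates.

> **Outline of a cycle**
> 1. *Amplify.* Increase the differences between the weights of the surviving rules, using observations close to all their predictions.
> 2. *Test.* For a fixed number of rounds, set $y_t=x_t(\eta_0)+\xi_t/10$. Here $\eta_0\in I$ is a reference point and the $\xi_t$ are independent uniform signs.
> 3. *Select.* Keep a subinterval of $I$ whose predictions deviate from the reference in the direction of $\sum\xi_t$.

The data never depend on the forecaster. Every forecaster has an expected loss of at least $1/100$ in a test round, and a nonnegative loss in the other rounds. We call *excess loss* of a rule its loss minus $1/100$ per test round.

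Suppose that, in each cycle, the largest excess loss over the interval kept has conditional expectation at most $-c_0$. A point of the last interval belongs to all previous ones. After $k$ cycles we thus get

$$V_T\ \ge\ c_0k-(\text{a bound on the loss of the survivors before the first cycle}).\tag{3}$$

Unused rounds are filled with zero forecasts and observations.

We will use the standard bound $\mathbb E|Z_n|\ge\sqrt{n/3}$ for $Z_n=\xi_1+\dots+\xi_n$. The state of a rule is

$$\theta(\eta)=\big(\ln(w_1/w_3),\ \ln(w_2/w_3)\big)\in\mathbb R^2,$$

and $\|\cdot\|$ denotes the supremum norm.

Each construction has a small parameter $\varepsilon$. Inside the constructions, the constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\omega$ but not on $\varepsilon$, $\bar\eta$ or the index of the cycle. We first fix $\varepsilon$ small enough. We then assume $\bar\eta\le\eta_*$, for a small enough $\eta_*\le\varepsilon^2$. The case $\eta_*<\bar\eta\le1$ follows from (1) with $\kappa^2=\eta_*/\bar\eta$, after decreasing the constant $c$ of Theorem 2.

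## 4 A first construction: the basic rules $\mathcal E$ and $\mathcal S$

Set

$$(\rho,\gamma)=(\varepsilon\sqrt{\bar\eta},\ \bar\eta)\ \text{ for }\mathcal S,\qquad(\rho,\gamma)=(\varepsilon\bar\eta,\ \varepsilon\bar\eta^2)\ \text{ for }\mathcal E .$$

In both cases $\gamma\le\bar\eta$ and $\rho^2/\gamma\le\varepsilon$. Let $P=(\ln2,\ln2)$, which corresponds to the weights $(2,2,1)/5$. Let $U$ be the ball of radius $1/10$ around $P$. On $U$, every normalized weight is at most $0.45$.

Put $X(\eta)=\theta(\eta)/\eta$, and let primes denote derivatives in $\eta$. We will maintain $X_1',X_2'\ge0$ on $I$. Define

$$A=1/\bar\eta+\bar\eta\,(X_1'+X_2'),\qquad\mu(J)=\int_JA(\eta)\,d\eta\quad\text{for }J\subset I .$$

We will also maintain $\mu(I)\le2\rho$. Consider the identity

$$\theta(\eta)-\theta(\eta_0)=(\eta-\eta_0)\,\theta(\eta_0)/\eta_0+\eta\,\big(X(\eta)-X(\eta_0)\big).$$

It shows that, as long as one state is bounded, all states and all predictions on $I$ differ by $O(\rho)$. Moreover, on $U$,

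$$\theta_i'=\theta_i/\eta+\eta X_i'\asymp1/\bar\eta+\bar\eta X_i',\qquad\text{so that}\qquad\theta_1'+\theta_2'\asymp A.\tag{4}$$

### 4.1 Steering

When the three experts are active, both rules add $\ell_3-\ell_i$ to $X_i$. This translation does not depend on $\eta$, so it leaves $A$ unchanged.

Take $f=\kappa\delta_i$ with $\kappa\in[0,1]$, and let $y$ be the prediction $\kappa p_i(\eta_0)$ of a reference point. The loss of expert $i$ then exceeds that of the other two by $\kappa^2(1-2p_i(\eta_0))$. On $U$, this can be any number in $[0,1/10]$. The corresponding translations have directions $(-1,0)$, $(0,-1)$ and $(1,1)$, which span $\mathbb R^2$ positively.

Near $P$ we can thus translate $X$ by any vector $b$ in $O(1+\|b\|)$ rounds, along a path on which $\theta$ moves by $O(\bar\eta\|b\|)$. Each survivor loses $O(\rho^2)$ per round.

Start from $I=[(1-\rho/3)\bar\eta,\bar\eta]$ and $X=0$, so that $\mu(I)=\rho/3$. Using only $i=3$, for which $1-2p_3\ge1/3$ along the way, we bring a reference state to $P$ in $O(1/\bar\eta)$ rounds. This costs $O(\varepsilon)$. From then on, all states on $I$ stay within $O(\rho+\bar\eta)$ of $P$, hence in $U$.

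### 4.2 Amplification

A cycle starts with $\mu(I)\in[\rho/3,2\rho/3]$. Pick $\eta_0\in I$ and steer its state to $P$, in $O(1+\rho/\bar\eta)$ rounds.

Let $\sigma(u)=1/(1+e^{-u})$. Consider a round with

$$E=\{1,3\},\qquad f_1=1,\qquad f_3=0,\qquad y=\rho+\max_I\sigma(\theta_1).$$

The prediction of the rule is $\sigma(\theta_1)$. We have $y-\sigma(\theta_1)\asymp\rho$ on $I$, and $2y-1\in[1/4,1]$. The round adds the constant $2y-1$ to $X_1$. To $X_2$ it adds

$$y^2-\big(\sigma(\theta_1)-y\big)^2\ \text{ for }\mathcal E,\qquad\int_0^{2y-1}\sigma(\theta_1+\eta u)\,du\ \text{ for }\mathcal S.$$

The second formula holds because $\mathcal S$ preserves $w_1+w_3$. The derivatives of these two increments are, respectively,

$$2\big(y-\sigma(\theta_1)\big)\sigma'(\theta_1)\,\theta_1'\asymp\rho\,\theta_1',\qquad\int_0^{2y-1}\sigma'(\theta_1+\eta u)(\theta_1'+u)\,du\asymp\theta_1' .$$

In both cases $X_2'$ increases, and $A$ increases by an amount $\asymp\gamma\theta_1'$.

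Follow this by the symmetric round with $E=\{2,3\}$, and by $O(1)$ rounds that steer $\theta(\eta_0)$ back to $P$. By (4), this block multiplies $A$, at each point of $I$, by a factor in $[1+c\gamma,1+C\gamma]$.

We repeat the block until $\mu(I)\in[\rho,2\rho]$. The whole phase takes $O(1/\gamma)$ rounds and costs each survivor $O(\rho^2/\gamma)=O(\varepsilon)$.

### 4.3 Test and selection

Let $\eta_0$ now be the $\mu$-median of $I$. Let $I^-$ and $I^+$ be the left and right thirds of $I$ for $\mu$. We run $n=\lfloor b_0/\rho^2\rfloor$ test rounds with $f=(1,1,0)$, where $b_0$ is a constant chosen below. After each of them, we undo its translation exactly by $O(1)$ steering rounds.

The difference $\Delta(\eta)=x_t(\eta)-x_t(\eta_0)$ is then the same in all test rounds. The derivative of the prediction in $\theta_i$ is $p_ip_3\ge c$. Hence (4) gives $\pm\Delta\ge c\rho$ on $I^\pm$.

The excess loss of $\eta$ in a test round is $\Delta^2-\xi_t\Delta/5$. We keep $I^+$ if $Z_n\ge0$ and $I^-$ otherwise. The expected largest excess loss over the cycle is at most

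$$-c\rho\sqrt n+Cn\rho^2+C\varepsilon\ \le\ -c'\sqrt{b_0}+Cb_0+C\varepsilon .$$

This is a negative constant if we choose $b_0$ small, and then $\varepsilon$ small. The interval kept has measure in $[\rho/3,2\rho/3]$, so the next cycle can start.

A cycle lasts $O(\rho^{-2})$ rounds. Thus (3) yields $V_T\ge c\rho^2T-C$, which proves the first two bounds of Theorem 2. ∎

## 5 A second construction: the gradient rules

All three experts are now always active, so it suffices to treat $\mathcal F_\alpha^{\rm grad}$ with $0\le\alpha\le\varepsilon^3\bar\eta^2$.

For $f\in[0,1]^3$, let $m_f(\theta)$ be the prediction in state $\theta$, and let $\bar f=(f_1-f_3,f_2-f_3)$. Then

$$\nabla m_f=\big(p_1(f_1-m_f),\ p_2(f_2-m_f)\big),\qquad\nabla m_f\cdot\bar f=\mathrm{Var}_p(f).$$

One round acts as

$$\theta^+=\theta_t-2\eta\,\big(m_f(\theta_t)-y_t\big)\bar f,\qquad\theta_{t+1}=\theta^++\alpha\,\psi_\alpha(\theta^+).\tag{5}$$

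The share update is smooth in $(\theta,\alpha)$ and is the identity at $\alpha=0$. So $\psi_\alpha$ is bounded and Lipschitz on compact sets, uniformly in $\alpha$.

Given a reference $\eta_0\in I$, we write $d=\theta(\eta)-\theta(\eta_0)$ and $\Delta=m_f(\theta(\eta))-m_f(\theta(\eta_0))$.

### 5.1 Slow moves act as projections

Let $f$ be one of $\delta_1$, $\delta_2$ and $f^\circ=(0,1,1/2)$, and let $|\tau|\le3$. The *move* $(f,\tau)$ consists of $n=\lceil(\varepsilon\bar\eta)^{-2}\rceil$ rounds with forecasts $f$ and observations

$$y_t=m_f(\theta_t(\eta_0))+\nu,\qquad\nu=\frac{\tau}{2\eta_0n}=O(\varepsilon^2\bar\eta).$$

In this section, $P=(\ln4,\ln2)$ and $Q=(-\ln2,\ln2)$. These states correspond to the weights $(4,2,1)/7$ and $(1,4,2)/7$. Let $\Pi_f$ be the linear projection along $\bar f$ onto the kernel of $\nabla m_f(Q)$.

**Lemma 2.** *Suppose that a move starts with $\|\theta(\eta_0)\|\le3$ and with a difference $d_0$ such that $D=\|d_0\|+\varepsilon^2\bar\eta\le\sqrt\varepsilon$. Then:*

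1. *the reference state is displaced by $\tau\bar f+O(\varepsilon)$, and $\|d\|=O(D)$ throughout;*
2. *the loss of $\eta$ during the move is $O(\|d_0\|^2/\bar\eta+\varepsilon^2)$;*
3. *if the reference state ends at $Q+O(\sqrt\varepsilon)$, the final difference is $d_n=\Pi_fd_0+O(\sqrt\varepsilon D+\varepsilon^2\bar\eta)$.*

*Proof.* We argue up to the first exit of either state from $\{\|\theta\|\le8\}$. The estimates obtained show that no exit occurs. On that set $m_f$ is bounded away from $0$ and $1$, so $y_t\in[0,1]$.

By (5), the reference state moves by $\tau\bar f/n+O(\alpha)$ per round. Since $\alpha n\le2\varepsilon$, its displacement is as claimed.

The mean value theorem along $\bar f$ gives

$$\Delta_{t+1}=(1-2\eta W_t)\Delta_t+O(\varepsilon^2\bar\eta^2),$$

where $W_t\in[c,1/4]$ is the variance of $f$ at an intermediate state. Hence

$$|\Delta_t|\le C(1-c\bar\eta)^t\|d_0\|+C\varepsilon^2\bar\eta.\tag{6}$$

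Summing $(\Delta_t-\nu)^2$ over the $n$ rounds proves the second claim.

Let $\zeta$ be a unit linear form that vanishes on $\bar f$. Only the share update changes $\zeta(d)$, so

$$\zeta(d_{t+1})-\zeta(d_t)=O\big(\alpha(\|d_t\|+D)\big).$$

Also, $\Delta_t=\nabla m_f(\tilde\theta)\cdot d_t$ for an intermediate state $\tilde\theta$, and $\nabla m_f(\tilde\theta)\cdot\bar f\ge c$. It follows that $\|d_t\|\le C(|\zeta(d_t)|+|\Delta_t|)$. Writing $D^*=\max_t\|d_t\|$, we obtain $D^*\le CD+C\varepsilon D^*$. Thus $D^*=O(D)$ and

$$\zeta(d_n)=\zeta(d_0)+O(\varepsilon D).$$

Finally, (6) gives $\Delta_n=O(\varepsilon^2\bar\eta)$. Under the assumption of the third claim, this implies

$$\nabla m_f(Q)\cdot d_n=O(\sqrt\varepsilon D+\varepsilon^2\bar\eta).$$

The two linear forms $\zeta$ and $\nabla m_f(Q)$ are independent, so the last two displays prove the third claim. ∎

### 5.2 Amplification

Each $\Pi_f$ is an orthogonal projection for the Fisher metric at $Q$. This metric changes with the state, however, and a suitable closed path produces a net expansion.

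Start with $\|\theta(\eta_0)-P\|\le\sqrt\varepsilon$ and perform the three moves

$$\big(\delta_1,\ Q_1-\theta_1(\eta_0)\big),\qquad(f^\circ,\ 0),\qquad\big(\delta_2,\ Q_2-\theta_2(\eta_0)\big).$$

In each of them, $\theta(\eta_0)$ is the state at the start of that move. All three moves end at $Q+O(\sqrt\varepsilon)$, and the last one ends at $Q+O(\varepsilon)$. Table 2 computes the three projections.

**Table 2.** Successive images of a vector $(d_1,d_2)$.

| $f$ | $\bar f$ | $49\,\nabla m_f(Q)$ | Image after this projection |
|---|---|---|---|
| $\delta_1$ | $(1,0)$ | $(6,-4)$ | $d_2\,(2/3,\ 1)$ |
| $f^\circ$ | $(-1/2,1/2)$ | $(-5,8)$ | $d_2\,(40/39,\ 25/39)$ |
| $\delta_2$ | $(0,1)$ | $(-4,12)$ | $d_2\,(40/39,\ 40/117)$ |

Now rename the experts $(2,3,1)$ as $(1,2,3)$. This maps $\theta$ to $(\theta_2-\theta_1,-\theta_1)$, and $Q$ to $P$. With $u=(2/3,1)$, the composite linear map is

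$$d\ \longmapsto\ -\tfrac{40}{39}\,d_2\,u .$$

The amplification phase repeats these three moves and the renaming 100 times. Its linear map is $d\mapsto\lambda d_2u$, where $\lambda=(40/39)^{100}>10$.

Let $\rho_0=\omega\bar\eta/2$ and $\rho_*=\varepsilon\sqrt{\bar\eta}$. For $\rho\in[\rho_0,\rho_*]$, say that $(I,\eta_0)$ has *spread* $\rho$ if

$$\|\theta(\eta_0)-P\|\le\sqrt\varepsilon,\qquad\sup_I\|d\|\le\rho,\qquad d_2(I)=[-\rho,\rho].$$

Start from spread $\rho$, and call $d^{\rm old}$ the initial difference. We apply Lemma 2 three hundred times, using $\bar\eta=O(\rho)$. At the end of the phase, uniformly on $I$,

$$\theta(\eta_0)=P+O(\varepsilon),\qquad d=\lambda\,d_2^{\rm old}\,u+O(\sqrt\varepsilon\rho).\tag{7}$$

Each survivor has lost $O(\rho^2/\bar\eta+\varepsilon^2)=O(\varepsilon^2)$.

Whenever (7) holds, the continuous function $d_2$ covers $[-9\rho,9\rho]$. Put $\rho'=\min\{2\rho,\rho_*\}$. By the intermediate value theorem, there are compact intervals $I^\pm\subset I$ with

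$$d_2(I^\pm)=\pm5\rho+[-\rho',\rho'].$$

These two intervals are disjoint. In each of them, take as new reference a point where $d_2=\pm5\rho$. By (7), the new differences satisfy $|d_1|\le\frac23\rho'+O(\sqrt\varepsilon\rho)\le\rho'$, and the new reference state is $P+O(\varepsilon)$. So *both $I^+$ and $I^-$ have spread $\rho'$.*

### 5.3 Initialization

Take $I=[(1-\omega)\bar\eta,\bar\eta]$, with $\eta_0$ its midpoint. All states are initially $0$. The moves $(\delta_1,\ln4)$ and $(\delta_2,\ln2)$ lead to $\theta(\eta_0)=P+O(\varepsilon)$ and $d=O(\varepsilon^2\bar\eta)$. One further round with $f=\delta_2$ and $y=1$ gives

$$d=\Big(0,\ 2(\eta-\eta_0)\big(\tfrac57+O(\varepsilon)\big)\Big)+O(\varepsilon^2\bar\eta).$$

Hence some subinterval has spread $\rho_0$.

We then run amplification phases without tests, keeping each time the shorter of $I^+$ and $I^-$. After $O(\ln(1/\bar\eta))$ phases, the spread is $\rho_*$ and the length of $I$ is at most $\bar\eta^2$. The survivors have lost $O(\ln(1/\bar\eta))$ so far.

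### 5.4 Test and selection

From now on $\rho=\rho_*\ge\bar\eta$. A cycle consists of an amplification phase followed by $n=\lfloor\varepsilon/\bar\eta\rfloor$ test rounds with $f=\delta_2$.

By (5), a test round changes $\theta(\eta_0)$ by $O(\bar\eta)$, and it changes $d$ by $O(\bar\eta\|d\|+|\eta-\eta_0|)$. Since $|\eta-\eta_0|\le\bar\eta\rho$, induction shows that the latter change is $O(\bar\eta\rho)$. Thus (7) still holds after the test, and we define $I^\pm$ at that time. The same estimates give, during the test and for all values of the signs,

$$|\Delta_t|=O(\rho),\qquad|\Delta_{t+1}-\Delta_t|=O(\bar\eta\rho).$$

We have $\nabla m_{\delta_2}(P)=(-8,10)/49$, whose inner product with $u$ is $2/21$. On $I^\pm$, (7) gives $\pm\lambda d_2^{\rm old}\ge3\rho$. So $\pm\Delta_1\ge\rho/4$ on $I^\pm$.

We keep $I^+$ if $Z_n\ge0$ and $I^-$ otherwise. Summation by parts gives, on the interval kept,

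$$\sum_{t=1}^n\xi_t\Delta_t=Z_n\Delta_1+\sum_{t<n}(Z_n-Z_t)(\Delta_{t+1}-\Delta_t)\ \ge\ \frac\rho4|Z_n|-C\bar\eta\rho\sum_{t<n}|Z_n-Z_t| .$$

The right-hand side has expectation at least $\rho\sqrt n\,(c-C\varepsilon)\ge c'\varepsilon^{3/2}$. In addition, $\sum_t\Delta_t^2=O(\varepsilon^3)$, and the amplification costs $O(\varepsilon^2)$. The expected largest excess loss over the cycle is therefore at most

$$-c\,\varepsilon^{3/2}+C\varepsilon^2,$$

which is a negative constant for $\varepsilon$ small.

A cycle lasts $O((\varepsilon\bar\eta)^{-2})$ rounds. Now that $\varepsilon$ is fixed, (3) gives $V_T\ge c\bar\eta^2T-C\ln(1/\bar\eta)$. If $T$ is too small to complete the initialization, this bound follows from $V_T\ge0$. When $\bar\eta\ge1/T$, it implies the last bound of Theorem 2. When $\bar\eta<1/T$, that bound also follows from $V_T\ge0$. ∎

## 6 Conclusions

For rules that feed back their own weights, the best learning rate in hindsight is a much stronger benchmark than one real parameter suggests. It can fit a fresh sign of the noise every $O(1/\eta)$ rounds for the specialist rule, and every $O(1/\eta^2)$ rounds for exponentiated gradient. A gap between hindsight tuning and online tuning may therefore be unavoidable. A share update with $\alpha\ge\frac32\bar\eta^2$ removes the effect, and the benchmark can then be matched within $4\ln(2T)$ for any number of experts.

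These are worst-case results, and they are compatible with the good behavior of the meta-rule observed on real data. Three points remain open: the exact constant at the threshold $\alpha\asymp\bar\eta^2$, the need for the factor $\ln N$ in the bound for $\mathcal E$, and the efficient computation of the shifted mixture in the regimes where the price is linear.

## A Proof of Theorem 1

We fix a round and drop its index. Put

$$v_j=\partial_\eta\ln w_j,\qquad z_j=(f_j-x)\,\mathbb I_{\{j\in E\}},\qquad a=\partial_\eta x=\sum_jp_jz_jv_j .$$

Weights that vanish do so for all $\eta$ and are omitted. Note that $\partial_\eta g=2a$ and $|a|\le\|v\|_\infty$, and that $v=0$ at the first round. All implicit constants below are universal.

**The family $\mathcal F_\alpha$.** Up to a common normalization, each weight is a nonnegative combination of terms $e^{-\eta L}$ with $L\in[0,T]$, whose coefficients do not depend on $\eta$. The logarithmic derivative of such a combination lies in $[-T,0]$, so $|a|\le T$. We apply Lemma 1 with $s_t=K=T$ and $\beta=H=0$.

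**The family $\mathcal F_\alpha^{\rm grad}$.** Here $w=p$. Let $\mathcal I(p)=\sum_j(\partial_\eta p_j)^2/p_j=\sum_jp_jv_j^2$ be the Fisher information in $\eta$. We take $s=\sqrt{\mathcal I(p)}$, which is at least $|a|$.

Up to an additive constant, $\partial_\eta\ln p^+$ equals $\tilde v-gf$, where $\tilde v=v-2\eta az$. The vector $\tilde v$ does not depend on $y$, and

$$\sum_jp_j\tilde v_j^2=s^2-4\eta a^2+4\eta^2a^2\,\mathrm{Var}_p(f)\le s^2 .$$

Let $q$ be the convex weight vector proportional to $p_j\tilde v_j^2$, with $q=p$ if $\tilde v=0$. We choose the shift $h=\eta\,q\cdot z$.

Jensen's inequality gives $p_j^+\le p_je^{-\eta gz_j}$. By Hoeffding's lemma,

$$\mathrm{Var}_{p^+}(\tilde v)\le s^2\sum_jq_je^{-\eta gz_j}\le s^2\exp\big(-gh+\eta^2g^2/8\big).$$

The standard deviation of $gf$ is at most $1$. Hence

$$\sqrt{\mathcal I(p^+)}\le s\exp\big(-gh/2+\eta^2g^2/16\big)+1.\tag{8}$$

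By the Cauchy–Schwarz inequality, a Markov kernel does not increase $\mathcal I$. Mixing with a fixed distribution multiplies $\mathcal I$ by at most $1-\alpha\le e^{-\alpha}$. So (2) holds with $K=1$, $H=\bar\eta$ and $\beta=\bar\eta^2/4-\alpha/2$.

The shifted forecast $x+h$ is produced by the convex weight vector $(1-\eta)p+\eta q$. The mixture is therefore a convex aggregation rule.

**The family $\mathcal S$.** For $j\in E$, the update adds to $v_j$ the quantity

$$-(\ell_j-p^+\!\cdot\ell)-(p^+-p)\cdot v .$$

A $[0,1]$-valued variable has mean absolute deviation at most $1/2$. Integrating along the exponential tilt from $p$ to $p^+$ thus gives $\|p^+-p\|_1\le\eta/2$. So (2) holds for $s=\|v\|_\infty$, with $K=1$, $H=0$ and $\beta=\bar\eta/2$.

For the remaining families we use the fact that, for real $b$,

$$T^2+(b+O(1))^2\le(1+C/T)(T^2+b^2).\tag{9}$$

**The family $\mathcal E$.** The update adds $\eta ga\,\mathbb I_E$ to $v$, plus a vector with entries in $[-1,1]$. Let $r=\max\{2,\ln N\}$, so that $\|\cdot\|_r\le e\,\|\cdot\|_\infty$. We take $s^2=T^2+\|v\|_r^2$ and use the standard smoothness inequality

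$$\|v+b\|_r^2\le\|v\|_r^2+\big\langle\nabla\|v\|_r^2,\,b\big\rangle+(r-1)\|b\|_r^2 .$$

Its linear term is at most $2\|v\|_r\|b\|_r$ in absolute value. For $b=\eta ga\,\mathbb I_E$, that term equals $-ghs^2$, where $h$ does not depend on $y$ and $|h|\le2e\eta$. By (9), the round multiplies $s^2$ by at most $(1+C/T)(1-gh+Cr\eta^2)$. So (2) holds with $K=T$, $H=2e\bar\eta$ and $\beta=C(r\bar\eta^2+1/T)$.

**The families $\mathcal E^{\rm grad}$ and $\mathcal S^{\rm grad}$.** Both multiply $w_j$ by $\exp(-\eta gz_j+O(\eta^2))$. For $j\in E$, they add to $v_j$, respectively,

$$-(g+2\eta a)z_j+\eta ga\qquad\text{and}\qquad-(g+2\eta a)(f_j-p^+\!\cdot f)-(p^+-p)\cdot v .$$

Let $m=(\sum_jp_jv_j^2)^{1/2}$, which is at least $|a|$. Since $p_j^+=p_j(1-\eta gz_j+O(\eta^2))$, both increments have the form $b_j+O(1)$, where

$$b_j=\big(-2\eta az_j+\eta ga+O(\eta^2m)\big)\,\mathbb I_{\{j\in E\}} .$$

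Define

$$\Phi=\sum_jw_j(T^2+v_j^2),\qquad\Psi=\sum_j1/w_j,\qquad s=\sqrt{\Phi\Psi}.$$

Then $s\ge\|v\|_\infty\ge|a|$ and $s_1=NT$.

Let $w(E)=\sum_{j\in E}w_j$. We have $w(E)m^2\le\Phi$, hence $\sum_jw_jb_j^2=O(\eta^2\Phi)$. Expanding the square and using (9), the new value of $\Phi$ is at most $1+C/T$ times

$$\Phi-4\eta\,w(E)a^2-\eta g\Big(\sum_jw_jz_j(T^2+v_j^2)-2a\sum_{j\in E}w_jv_j\Big)+O(\eta^2\Phi).$$

The large parenthesis does not depend on $y$ and is at most $3\Phi$ in absolute value. The new value of $\Psi$ is

$$\Psi+\eta g\sum_jz_j/w_j+O(\eta^2\Psi).$$

The round therefore multiplies $s^2$ by at most $\exp(-gh+C\eta^2+C/T)$, where $h$ does not depend on $y$ and $|h|\le4\eta$. So (2) holds with $K=NT$, $H=4\bar\eta$ and $\beta=C(\bar\eta^2+1/T)$. ∎

## B Proof of Corollary 2

As before, we may assume that $1/T\le\bar\eta\le\eta_*$. We claim that the interval surviving $k$ cycles has length at least $(2T)^{-C}C^{-k}$.

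In Section 4, each cycle multiplies $A$ by at most a constant. Hence $A\le C^k/\bar\eta$, while $\mu(I)\ge\rho/3$. This gives the claim.

In Section 5, (6) shows that $\sum_t\eta|g_t|=O(1)$ over each move, for every survivor. The same holds over each test. By (8), $s_{t+1}\le s_te^{\eta|g_t|}+1$. Taking the initialization into account, we get

$$\|\partial_\eta\theta\|\le Cs_t\le T\,C^{\,k+\ln(1/\bar\eta)}$$

on the surviving interval. Since $\theta_2$ varies by $2\rho_*$ on that interval, the claim follows.

The surviving interval thus contains a point of $\Lambda_G$ as long as $k\le c\ln G-C\ln(2T)$. We stop the construction at the largest such $k$, or earlier if the horizon is reached, and apply (3). ∎

## C Proof of Proposition 1

Constants may depend on the grid. The regret of the meta-rule against the best grid point never decreases, because $\min_\eta L_t(\eta)$ increases by at most the loss of the selected point. It suffices to increase this regret by a fixed amount within a bounded number of rounds, over and over.

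We use the coordinates $X$ of Section 4. A first round with $f=\delta_3$ and $y=0$ leads to $X=(1,1)$. There the weights are $(e^\eta,e^\eta,1)/(2e^\eta+1)$, and all of them are below $1/2$. Let $c_0>0$ be the minimum of $(p_1(\eta)-p_1(\eta'))^2$ over pairs of distinct grid points.

A *loop for $\eta'$* consists of three steering rounds $i=1,2,3$ with reference $\eta'$. In each of them, $\kappa$ is chosen so that $\kappa^2(1-2p_i(\eta'))=\epsilon_0$, a small constant. A loop returns $X$ to $(1,1)$. The point $\eta'$ loses nothing in it. Every other point loses at least $c_0\epsilon_0$, from the first round alone, and at most $C\epsilon_0$. We fix $\epsilon_0$ so that $C\epsilon_0\le c_0/2$.

Suppose that the two smallest cumulative losses differ by at most $3$, and let $\eta'$ be the runner-up. Run loops for $\eta'$ as long as the two smallest losses differ by more than $c_0/2$. In each such loop the leader stays the same, and its advantage over $\eta'$ drops by at least $c_0\epsilon_0$. So this stage lasts at most $3/(c_0\epsilon_0)$ loops.

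Next, play $f=\delta_1$. Take for $y$ the prediction of a point that the meta-rule has not selected and whose cumulative loss is within $c_0/2$ of the minimum. The meta-rule loses at least $c_0$, while the minimum increases by at most $c_0/2$. The regret has thus increased by at least $c_0/2$.

A last round with $f=\delta_1$ and observation $1-y$ restores $X=(1,1)$. The two smallest losses again differ by at most $3$, so the procedure can be repeated. ∎
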